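\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{Nearly Linear Disturbance Bounds for Distributed Adaptive Consensus from Noisy Relative Outputs over Directed Graphs Switching with a Dwell Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies fully distributed consensus of identical linear agents that measure only a weighted sum of relative outputs and are subject to bounded disturbances and noise of unknown size. For every stabilizable and detectable agent model, an adaptive protocol is constructed which needs no communication, no synchronized timers, and no knowledge of the graph. The graph may switch within a finite set with an unknown positive dwell time, provided that it has a directed spanning tree at least once in every time window of some unknown length. The consensus error, the inputs, and the adaptive gains converge exponentially to a residual set that does not depend on the initial conditions. For disturbances of size $\upsilon$, its radius is of order $(1+\upsilon)\psi(\upsilon)$, where $\psi\geq1$ is any unbounded nondecreasing function chosen by the designer. For unstable agents without imaginary-axis eigenvalues, no protocol that is independent of the weighted graph can bound both the error and the inputs in this way with a bounded $\psi$. With noise-free relative states and a fixed graph having a spanning tree, a linear bound on the error is obtained for unmatched disturbances.
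\end{abstract}

\section{Introduction}

Vehicle formations, sensor networks, and power systems consist of many units that must act together although each observes only a few others. The basic task in such systems is consensus, that is, agreement of the agents' states through local interaction \cite{ren}. For agents with general linear dynamics, the classical protocols have a coupling gain computed from the Laplacian eigenvalues \cite{li2010}, and designs for switching directed graphs such as \cite{wen} likewise use information about the possible graphs. A single agent does not have this information. Adaptive protocols dispense with it, as shown in \cite{li2013} for undirected graphs and in \cite{li2015} for directed leader-follower graphs.

Persistent disturbances make the gains of these protocols drift. Li and Duan \cite{source} removed the drift by a $\sigma$ modification \cite{ioannou} and proved that the consensus error and the gains are uniformly ultimately bounded. Their theorems require exact relative states, matched disturbances, and a fixed graph that is either strongly connected or rooted at a leader. They left the case of relative outputs open. Unmatched disturbances were then treated in \cite{lv2017}, with a residual radius quadratic in the disturbance. The dead-zone protocol of \cite{noj} attains a prescribed accuracy of the relative states on any fixed graph under matched disturbances. Its authors note that measurement noise would require a known bound.

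Less is known for output feedback. The protocols of \cite{lv2016} apply to stabilizable and detectable agents, but each agent measures its own output and transmits observer variables. The protocols of \cite{lv2020} avoid transmission by using observers that decouple unknown inputs. State observers of this kind do not exist when the agent has unstable zeros \cite{hautus}. The closest result known to us is that of Stoorvogel, Saberi, and Nojavanzadeh \cite{stoor}. Without communication, they obtain a prescribed accuracy of the relative outputs for minimum-phase, left-invertible agents of relative degree one, with matched disturbances, no measurement noise, and a fixed graph.

In this paper, the ultimate boundedness result of \cite{source} is extended to all stabilizable and detectable agents, with relative outputs only, unmatched disturbances, measurement noise of unknown size, and switching graphs. The graphs are taken from a finite set, have a positive dwell time, and contain a spanning tree at least once in every window of a fixed length. None of these data is known to the agents. Joint connectivity suffices if the agent has no exponentially unstable mode and each graph is a disjoint union of strongly connected graphs. We also determine how the residual set must grow with the disturbance. The error and the inputs can be given a bound that exceeds a linear one by an arbitrarily slowly growing factor. For unstable agents without imaginary-axis eigenvalues, no graph-independent protocol removes this factor on all weighted graphs. Finally, for noise-free relative states, we recover a linear error bound as in \cite{source}, now for unmatched disturbances and every fixed graph with a spanning tree.

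The agents act through short pulses and estimate their relative states by a median over short time windows. Several ingredients come from earlier work. The adaptive law is a $\sigma$ modification as in \cite{source}. Periodic control is known to overcome gain-margin limits \cite{kpt}, and fast alternation of estimation and control is used in \cite{miller}. Gramian-based steering at common sampling instants is applied to consensus in \cite{zhao}, and medians are used to discard corrupted state estimates in \cite{jeon}. Here the median discards the windows spoiled by the neighbors' pulses, so that no common schedule is needed. A very slowly growing gain function then makes all agents with large errors use almost the same gain.

Section II collects preliminaries. Section III presents the output feedback protocol and the main theorem. Section IV examines when a linear bound is possible. Section V gives an example, and Section VI concludes.

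\section{Mathematical Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\otimes$ for the Kronecker product, $\mathbf 1$ for the vector of ones, and $\Pi=I_N-\frac1N\mathbf 1\mathbf 1^\top$. A symbol without its agent index denotes the stacked vector. For an $N\times N$ matrix $H>0$, let $\|y\|_H^2=y^\top(H\otimes I)y$. For a row-stochastic matrix $P$, let
\[
\chi(P)=\tfrac12\max_{i,j}\sum_l|P_{il}-P_{jl}|.
\]
This coefficient is submultiplicative and satisfies $\chi(P)\leq1-\min_{i,j}P_{ij}$ \cite{seneta}. Each row of $\Pi P$ is an average of differences of rows of $P$, so $\|\Pi P\|\leq2\sqrt N\chi(P)$.

A weighted directed graph $\cG$ on $N\geq2$ vertices is given by weights $a_{ij}\geq0$ with $a_{ii}=0$, where $a_{ij}>0$ means that there is an edge from $j$ to $i$. Its Laplacian $\cL$ has entries $\cL_{ii}=\sum_ja_{ij}$ and $\cL_{ij}=-a_{ij}$ for $i\neq j$, so $\cL\Pi=\cL$. The graph has a directed spanning tree if some vertex has directed paths to all others. It is strongly connected if every vertex does.

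\begin{lemma}\label{lap}
For every Laplacian, $\mathbf R^N=\ker\cL\oplus\operatorname{im}\cL$. Let $P_\cL$ be the associated projection onto $\ker\cL$. If the graph has a directed spanning tree, then $P_\cL=\mathbf 1r^\top$, and $r$ has positive entries if the graph is strongly connected. For every Laplacian there are $H>0$ and $\lambda,\gamma>0$ such that, for all $y\in\operatorname{im}\cL$, all large $K$, and all integers $q\geq0$,
\begin{gather}
y^\top H\cL y\geq3\lambda\|y\|_H^2,\qquad \|(I-\cL/K)y\|_H\leq(1-2\lambda/K)\|y\|_H,\label{contr}\\
\|(I-\cL/K)^q-P_\cL\|\leq\gamma\e^{-2\lambda q/K}.\label{power}
\end{gather}
\end{lemma}
\begin{IEEEproof}
The matrices $\e^{-\cL t}$, $t\geq0$, are stochastic and hence bounded, so the zero eigenvalue is semisimple. The other eigenvalues have positive real parts by Gershgorin's theorem. With a spanning tree, $\ker\cL$ is spanned by $\mathbf 1$ \cite{ren}. Positivity of $r$ follows from the Perron--Frobenius theorem. Lyapunov's theorem on $\operatorname{im}\cL$ gives the first inequality in \eqref{contr}. Expanding the square gives the second, which implies \eqref{power}.
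\end{IEEEproof}

The inequalities \eqref{contr} extend coordinatewise to vectors in $\operatorname{im}(\cL\otimes I)$. The next estimate is classical; see \cite{seidman}.

\begin{lemma}\label{gram}
Let $(A_0,B_0,C_0)$ be controllable and observable, of order at most $n$, and put
\[
W_c(h)=\int_0^h\e^{-A_0s}B_0B_0^\top\e^{-A_0^\top s}ds,\qquad
W_o(h)=\int_0^h\e^{A_0^\top s}C_0^\top C_0\e^{A_0s}ds.
\]
There is $\gamma>0$ such that $\|W_c(h)^{-1}\|+\|W_o(h)^{-1}\|\leq\gamma h^{1-2n}$ for $0<h\leq1$.
\end{lemma}
\begin{IEEEproof}
Let $\|y\|=1$. By observability, rescaling, and the equivalence of norms on polynomials, $\sum_{j<n}C_0A_0^jy\,s^j/j!$ has $L^2(0,h)$ norm at least a positive constant times $h^{n-1/2}$. It differs from $C_0\e^{A_0s}y$ by $O(h^{n+1/2})$ in that norm. This proves the bound on $W_o^{-1}$ for small $h$, and monotonicity of $W_o$ gives the rest. The bound on $W_c^{-1}$ is dual.
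\end{IEEEproof}

The median of $k$ vectors is defined coordinatewise as the $\lceil k/2\rceil$-th smallest value.

\begin{lemma}\label{med}
If more than half of $k$ vectors of dimension at most $n$ lie within distance $r$ of $y$, then their median lies within distance $\sqrt n\,r$ of $y$.
\end{lemma}
\begin{IEEEproof}
In coordinate $j$, more than half of the values lie in $[y_j-r,y_j+r]$, and therefore so does their median.
\end{IEEEproof}

\section{Distributed Robust Adaptive Protocols for Switching Directed Graphs with Noisy Relative Outputs}

\subsection{Problem Formulation and Motivation}

Consider $N$ agents described by
\begin{equation}\label{plant}
\dot x_i=Ax_i+Bu_i+\omega_i,\qquad z_i=\sum_{j=1}^Na_{ij}(t)C(x_i-x_j)+\nu_i.
\end{equation}
Here $x_i\in\mathbf R^n$ is the state, $u_i$ the input, $\omega_i$ a disturbance, and $\nu_i$ measurement noise. Agent $i$ knows $(A,B,C)$ and measures only $z_i$. We call $\xi=(\Pi\otimes I)x$ the consensus error.

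{\it Assumption 1:} The signals $\omega$ and $\nu$ are measurable. There are unknown constants $0\leq\upsilon\leq\bar\upsilon$ and $t_0\geq0$ such that $\|\omega(t)\|+\|\nu(t)\|$ is at most $\bar\upsilon$ for $t\geq0$ and at most $\upsilon$ for $t\geq t_0$.

{\it Assumption 2:} The graph $\cG(t)$ is right-continuous, piecewise constant, and takes values in a finite set. Its switching instants are at least $\tau_0>0$ apart. For some $T_0>0$, one of the following holds.
\begin{itemize}
\item[(a)] Every interval of length $T_0$ contains a time at which $\cG(t)$ has a directed spanning tree.
\item[(b)] No eigenvalue of $A$ has a positive real part, each $\cG(t)$ is a disjoint union of strongly connected graphs (single vertices included), and the union of the graphs over every interval of length $T_0$ is strongly connected.
\end{itemize}

Case (a) includes every fixed graph with a spanning tree, and case (b) includes jointly connected undirected graphs. A leader is an agent without neighbors and with $\nu_i=0$. Our protocol gives it $u_i=0$, and any bounded input of its own can be included in $\omega_i$.

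For $C=I$, $\nu=0$, $\omega_i\in\operatorname{im}B$, and a fixed graph, the protocol of \cite{source} is
\[
u_i=-c_i(1+z_i^\top Qz_i)^3B^\top Qz_i,\qquad \dot c_i=-\varphi_i(c_i-1)+\|B^\top Qz_i\|^2,
\]
where $Q>0$ solves
\begin{equation}\label{are}
A^\top Q+QA+I-QBB^\top Q=0.
\end{equation}
For general $C$, one would like to replace the relative state by an estimate. The obstacle is that the relative state is driven by the neighbors' inputs, which agent $i$ does not know. Moreover, a large gain at one agent amplifies noise, which can force the other agents to raise their gains in turn.

\subsection{Distributed Robust Adaptive Output Feedback Protocols}

Let $(A,B)$ be stabilizable and $(C,A)$ detectable. In Kalman coordinates $x_i=(x_i^1,x_i^0,x_i^2)$,
\[
A=\begin{bmatrix}A_1&*&*\\0&A_0&A_{02}\\0&0&A_2\end{bmatrix},\qquad
B=\begin{bmatrix}*\\B_0\\0\end{bmatrix},\qquad C=\begin{bmatrix}0&C_0&C_2\end{bmatrix},
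\]
where $(A_0,B_0,C_0)$ is controllable and observable and $A_1,A_2$ are Hurwitz. Let $\beta_0>0$ be the distance of the eigenvalues of $A_1,A_2$ from the imaginary axis, with $\beta_0=\infty$ if these blocks are absent. If $A_0$ is absent, then $A$ is Hurwitz, we take $u_i=0$, and Theorem \ref{main} below is immediate.

Choose a nondecreasing, unbounded function $\rho:[1,\infty)\to\{1,2,\dots\}$ with
\begin{equation}\label{slow}
\rho(c^2)\leq\rho(c)+1.
\end{equation}
An example is $\rho(c)=\lceil\log_2\log_2(c+3)\rceil$. Each agent chooses constants $\varphi_i,\delta_i>0$ and runs the following protocol.

{\it Adaptation.} With arbitrary $c_i(0)\geq1$ and $s_i(0)\in[0,1)$, let
\begin{equation}\label{adapt}
\dot c_i=-\varphi_i(c_i-1)+\|z_i\|/\delta_i,\qquad k_i=\rho(c_i),\qquad \dot s_i=k_i^4.
\end{equation}
When the timer $s_i$ reaches $1$, it is reset to $0$ and the agent \emph{fires}.

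{\it Estimation.} Put $z_i(t)=0$ for $t<0$. For an integer $k\geq1$, let $h_k=k^{-5}$ and
\begin{equation}\label{est}
\mu_i^k(t)=\operatorname*{median}_{l=1,\dots,k}\ W_o(h_k)^{-1}\int_0^{h_k}\e^{A_0^\top s}C_0^\top z_i(t-lh_k+s)\,ds.
\end{equation}
The intervals $[t-lh_k,t-(l-1)h_k]$ are called the windows of this estimate.

{\it Actuation.} A firing at time $t_f$, with $k=k_i(t_f)$, starts the pulse
\begin{equation}\label{pulse}
u_i^{t_f}(t)=-k^{-2}B_0^\top\e^{-A_0^\top(t-t_f)}W_c(h_k)^{-1}\mu_i^k(t_f),\qquad t_f\leq t<t_f+h_k.
\end{equation}
The input $u_i(t)$ is the sum of the pulses of agent $i$ that are active at time $t$.

The protocol uses no absolute time, and the timers may have any phases. Its performance is described by our main result.

\begin{theorem}\label{main}
Let $(A,B)$ be stabilizable and $(C,A)$ detectable, let Assumptions 1 and 2 hold, and put $\delta=\max_i\delta_i$. Then the closed loop \eqref{plant}, \eqref{adapt}--\eqref{pulse} has a unique solution on $[0,\infty)$, with finitely many firings in each bounded interval. There is $\beta_*>0$ such that, for every $\beta\in(0,\beta_*)$ and all $t\geq0$,
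\begin{equation}\label{bound}
\|\xi(t)\|+\|u(t)\|+\delta\max_ic_i(t)\leq M\e^{-\beta t}+\gamma(\delta+\upsilon)\,\rho(1+\upsilon/\delta)^{42n}.
\end{equation}
The constant $\gamma$ depends only on $(A,B,C)$, the set of graphs, $\tau_0$, $T_0$, $\rho$, $\beta$, the $\varphi_i$, and the ratios $\delta_i/\delta$. The constant $M$ depends in addition on $\delta$ and on upper bounds for $\|\xi(0)\|$, $c_i(0)$, $\bar\upsilon$, and $t_0$. In case (a), one can take $\beta_*=\min\{\beta_0,\frac12\min_i\varphi_i\}$, which does not depend on the graphs.
\end{theorem}

We prepare the proof with some observations and two lemmas. Dividing $x,u,z,\omega,\nu,\delta_i$ by $\delta$ leaves $c_i$ and $s_i$ unchanged, so we assume $\delta=1$. Subtracting one free response from all agents changes none of $\xi,z,u,c_i$, so we assume $x(0)=\xi(0)$. The letters $\gamma$ and $M$, with or without subscripts, denote constants with the dependence stated in the theorem. Without subscripts they may change from line to line. We write $O(a)$ for a quantity of norm at most $\gamma a$.

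By \eqref{slow}, $\rho(2^{2^j})\leq\rho(2)+j$, so every power of $\rho(c)$ is $o(\ln c)$. Also, $\rho(ab)\leq\max\{\rho(a),\rho(b)\}+1$. Define $f_b(\sigma)=(1+\sigma)\rho(1+\sigma)^b$. Considering separately the cases $M_1\e^{-\beta t}\leq1+\sigma$ and $M_1\e^{-\beta t}>1+\sigma$, we get, for fixed $b$,
\begin{equation}\label{split}
f_b(\gamma_1\sigma+M_1\e^{-\beta t})\leq\gamma f_b(\sigma)+M\e^{-\beta t}.
\end{equation}

Solving \eqref{adapt} for $c_i$ shows that $c_i\geq1$ and
\begin{equation}\label{mem}
\int_{t-1}^t\|z_i(s)\|ds\leq\e^{\varphi_i}c_i(t).
\end{equation}
Lemmas \ref{gram} and \ref{med} then give
\begin{equation}\label{crude}
\|\mu_i^k(t)\|\leq\gamma k^{10n-5}c_i(t),\qquad \|u_i^{t_f}(t)\|\leq\gamma k^{10n-5}\|\mu_i^k(t_f)\|,
\end{equation}
where $k$ is arbitrary in the first inequality and $k=k_i(t_f)$ in the second. For a positive differentiable function $\Theta$, \eqref{adapt} also yields the comparison rule
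\begin{equation}\label{comp}
\dot\Theta\geq-\tfrac34\varphi_i\Theta\ \text{ and }\ \varphi_i+\|z_i\|/\delta_i\leq\tfrac14\varphi_i\Theta
\quad\Longrightarrow\quad\tfrac{d}{dt}(c_i-\Theta)\leq-\varphi_i(c_i-\Theta).
\end{equation}

The controllable and observable part obeys
\[
\dot x_i^0=A_0x_i^0+B_0u_i+w_i,\qquad z=(\cL(t)\otimes C_0)x^0+v,
\]
with $w_i=A_{02}x_i^2+\omega_i^0$ and $v=(\cL(t)\otimes C_2)x^2+\nu$. We define a virtual state that receives the whole effect of a pulse at the firing time:
\[
\bar x_i(t)=x_i^0(t)+\sum\int_t^{t_f+h_k}\e^{A_0(t-s)}B_0u_i^{t_f}(s)\,ds.
\]
The sum is over the pulses of agent $i$ that are active at $t$. This function is right-continuous, and \eqref{pulse} gives
\begin{equation}\label{virt}
\dot{\bar x}_i=A_0\bar x_i+w_i\ \text{ between firings},\qquad \bar x_i(t_f)-\bar x_i(t_f^-)=-k^{-2}\mu_i^k(t_f).
\end{equation}
Put $\xi^0=(\Pi\otimes I)x^0$, $\bar\xi=(\Pi\otimes I)\bar x$, and $\eta=(\cL(t)\otimes I)\bar x=(\cL(t)\otimes I)\bar\xi$.

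The first lemma concerns the averaging process that the pulses imitate. For positive integers $K$ and $T_1$, let
\[
\Phi_K(t,T_1)=\prod_{l=0}^{T_1K^3-1}\big(I-\cL(t+lK^{-3})/K\big),
\]
with later factors on the left. For large $K$, all factors are stochastic.

\begin{lemma}\label{prod}
Under Assumption 2, there is $\beta_1\in(0,\infty]$, equal to $\infty$ in case (a), with the following property. For each $\beta\in(0,\beta_1)$ there is a positive integer $T_1$ such that, for all large $K$ and all $t\geq0$,
\[
\|\Pi\Phi_K(t,T_1)\|\,\|\e^{A_0T_1}\|\leq\tfrac14\e^{-\beta(T_1+2)}.
\]
\end{lemma}
\begin{IEEEproof}
Fix an integer $T'\geq T_0+2\tau_0$. The matrix $\Phi_K(t,T')$ is a product of at most $T'/\tau_0+2$ powers $(I-\cL/K)^q$. A graph that occurs in $[t+\tau_0,t+\tau_0+T_0]$ is active on a subinterval of $[t,t+T']$ of length at least $\tau_0$. It thus contributes a power with $q\geq\tau_0K^3-1$. By \eqref{power}, such powers tend uniformly to $P_\cL$ as $K\to\infty$.

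In case (a), one of these limits has $\chi(P_\cL)=0$. Hence $\chi(\Phi_K(t,T'))\to0$ uniformly in $t$, and $T_1=T'$ works for every $\beta$.

In case (b), each $P_\cL$ is positive on the diagonal and on the edges of its graph. For large $K$, the diagonal of $(I-\cL/K)^q$ has a positive lower bound independent of $q$ and $K$. This follows from \eqref{power} for $q\geq q_0K$, with $q_0$ a large constant, and from the lower bound $(1-\cL_{ii}/K)^{q_0K}$ for smaller $q$. So the entries of $\Phi_K(t,T')$ on the diagonal and on the edges of a strongly connected graph are at least a constant $\varepsilon_0\in(0,1)$. Multiplication by such a matrix enlarges the support of a nonzero nonnegative vector unless the support is already full. Following these entries, we find that a product of $N-1$ such matrices has all entries at least $\varepsilon_0^{N-1}$. Therefore
\[
\chi\big(\Phi_K(t,j(N-1)T')\big)\leq(1-\varepsilon_0^{N-1})^j.
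\]
Since $\|\e^{A_0t}\|$ grows at most polynomially, the claim holds for all small $\beta$, with $T_1=j(N-1)T'$ and $j$ large.
\end{IEEEproof}

Set $\beta_*=\min\{\beta_0,\beta_1,\frac12\min_i\varphi_i\}$. Fix $\beta\in(0,\beta_*)$, take $T_1$ from Lemma \ref{prod}, and put $T_2=T_1+2$. The second lemma is the central estimate. It requires only an upper bound on the gains.

\begin{lemma}\label{key}
Let $T\geq T_2$. Suppose that, on $[T-T_2,T]$, all $c_i$ are at most $\Theta$, $\|\bar\xi\|\leq D$, and $\|w\|+\|v\|\leq\sigma$. Put $K=\rho(\Theta)$ and $E=K^{30n}(\sqrt\Theta+\sigma)$. If $K$ exceeds a constant with the same dependence as $\gamma$, then
\begin{align}
\|\xi^0(T)\|+\|u(T)\|+\|z(T)\|&\leq\gamma K^{10n}(D+E),\label{k1}\\
\|\bar\xi(T)\|&\leq\tfrac12\e^{-\beta T_2}D+\gamma K^2E.\label{k2}
\end{align}
\end{lemma}
\begin{IEEEproof}
{\it Step 1: strong and weak firings.} On $[T-T_2,T]$ we have $k_i\leq K$, so the firings of one agent are at least $K^{-4}$ apart. Call a firing and its pulse \emph{strong} if $k_i(t_f)\geq K-1$, and \emph{weak} otherwise. By \eqref{slow},
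\begin{equation}\label{weak}
k_i(t)\leq K-2\quad\Longrightarrow\quad c_i(t)<\sqrt\Theta.
\end{equation}
A pulse lasts at most one time unit, so each agent has at most $K^4+1$ active pulses at any $t\in[T-T_1-1,T]$. By \eqref{crude}, the weak ones contribute $O(K^{20n}\sqrt\Theta)$ to $u(t)$ and to $\bar x(t)-x^0(t)$. A weak jump in \eqref{virt} is $O(K^{10n}\sqrt\Theta)$, and in particular $O(K^{-2}E)$. A strong pulse lasts at most $2K^{-5}$.

{\it Step 2: accuracy of the median.} Let $t\in[T-T_1-\frac12,T]$ and $k\in\{K-1,K\}$. We claim that, for every $i$ and every vector $y$,
\begin{equation}\label{medest}
\|\mu_i^k(t)-y\|\leq\sqrt n\sup_{t-2K^{-4}\leq s\leq t}\|\eta_i(s)-y\|+\gamma E.
\end{equation}
The $k$ windows lie in $[t-2K^{-4},t]$ and have length at least $K^{-5}$. Call a window \emph{clean} if it meets no strong pulse of any agent and contains no switching instant. A strong pulse that meets a window was fired in $[t-3K^{-4},t]$. There are at most $4N$ such pulses, and each meets at most four windows. For large $K$, at most two windows contain a switching instant. Thus more than half of the windows are clean once $K-1>32N+4$.

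A clean window $[a,a+h_k]$ contains at most one firing per agent, and these firings are weak. By Step 1 and \eqref{virt},
\[
z_i(a+s)=C_0\e^{A_0s}\eta_i(a)+O(K^{20n}\sqrt\Theta+\sigma),\qquad0\leq s\leq h_k.
\]
By Lemma \ref{gram}, the corresponding vector in \eqref{est} equals $\eta_i(a)+O(E)$. Lemma \ref{med} now gives \eqref{medest}.

With $y=0$, \eqref{medest} and \eqref{crude} show that a strong pulse active at $T$ is $O(K^{10n}(D+E))$. Each agent has at most one such pulse. Together with Step 1, this bounds $u(T)$ and $\bar x(T)-x^0(T)$, and \eqref{k1} follows.

{\it Step 3: one averaging step.} Let $\tau=K^{-3}$. For $t\in[T-T_1,T-\tau]$, put
\[
S(t)=\sup_{|s-t|\leq\tau}\|\eta(s)\|\leq\gamma D,\qquad
r(t)=\bar\xi(t+\tau)-\big[\Pi(I-\cL(t)/K)\otimes\e^{A_0\tau}\big]\bar\xi(t).
\]
We claim that
\begin{equation}\label{res}
\|r(t)\|\leq\begin{cases}\gamma K^{-2}S(t)+\gamma K^{-1}E&\text{if $\cG$ is constant on $[t-\tau,t+\tau]$},\\ \gamma K^{-1}(S(t)+E)&\text{in all cases.}\end{cases}
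\end{equation}
Write $S=S(t)$. The interval $[t-\tau/2,t+\tau]$ contains $O(K)$ firings. By Step 1 and \eqref{medest} with $y=0$, each produces a jump of size $O(K^{-2}(S+E))$. Integrating \eqref{virt}, and using $\e^{A_0s}=I+O(\tau)$ for $0\leq s\leq\tau$, we get $r(t)=(\Pi\otimes I)\tilde r$ with
\begin{equation}\label{rt}
\tilde r_i=K^{-1}\eta_i(t)-\sum k^{-2}\mu_i^k(t_f)+O(\tau S+K^{-1}E).
\end{equation}
The sum is over the strong firings of agent $i$ in $(t,t+\tau]$, with $k=k_i(t_f)$. This proves the second line of \eqref{res}.

Now let the graph be constant on $[t-\tau,t+\tau]$. Then $\dot\eta=(I\otimes A_0)\eta+(\cL\otimes I)w$ between firings. The bounds on the jumps give $\eta(s)=\eta(t)+O(K^{-1}(S+E))$ on $[t-\tau/2,t+\tau]$. By \eqref{medest} with $y=\eta_i(t)$,
\begin{equation}\label{mu}
\mu_i^k(s)=\eta_i(t)+O(K^{-1}S+E),\qquad s\in[t,t+\tau],\quad k\in\{K-1,K\}.
\end{equation}
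Let $g_i=\sum k^{-2}=O(K^{-1})$, summed as in \eqref{rt}. Then
\[
\tilde r_i=(K^{-1}-g_i)\eta_i(t)+O(K^{-2}S+K^{-1}E).
\]
Suppose first that $k_i\geq K-1$ throughout $[t,t+\tau]$. The number of firings differs by at most one from $\int_t^{t+\tau}k_i^4ds\in[K-4,K]$, and each has $k^{-2}=K^{-2}+O(K^{-3})$. Hence $K^{-1}-g_i=O(K^{-2})$. Otherwise, $k_i(s)\leq K-2$ for some $s\in[t,t+\tau]$. Then \eqref{crude} and \eqref{weak} give $\mu_i^K(s)=O(E)$, and \eqref{mu} gives $\eta_i(t)=O(K^{-1}S+E)$. In both cases the first line of \eqref{res} follows.

{\it Step 4: summation.} Let $J$ be a maximal subinterval of $[T-T_1,T]$ on which the graph is constant, and let $a$ be its left endpoint. Take $H$ and $\lambda$ from Lemma \ref{lap} for this graph. If $[t-\tau,t+\tau]\subset J$, then
\[
\eta(t+\tau)=\big[(I-\cL/K)\otimes\e^{A_0\tau}\big]\eta(t)+(\cL\otimes I)r(t).
\]
By \eqref{contr} and \eqref{res}, for large $K$,
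\[
\|\eta(t+\tau)\|_H\leq(1-\lambda/K)\sup_{|s-t|\leq\tau}\|\eta(s)\|_H+\gamma E/K.
\]
Thus $F(s)=\sup\{\|\eta(s')\|_H:s'\in J,\ s'\geq s\}$ satisfies $F(s+2\tau)\leq(1-\lambda/K)F(s)+\gamma E/K$ whenever $s,s+2\tau\in J$. Iteration gives
\[
F(a+2j\tau)\leq\gamma(1-\lambda/K)^jD+\gamma E.
\]
Let $t_l=T-T_1+l\tau$ for $0\leq l<T_1K^3$. The sum of $S(t_l)$ over those $l$ with $[t_l-\tau,t_l+\tau]\subset J$ is therefore $O(KD+K^3E)$. By the dwell time, there are $O(1)$ intervals $J$ and $O(1)$ remaining indices $l$. Hence \eqref{res} yields
\[
\sum_l\|r(t_l)\|\leq\gamma(K^{-1}D+K^2E).
\]
Since $\Pi P\Pi=\Pi P$ for stochastic $P$, and products of stochastic matrices are uniformly bounded, the definition of $r$ gives
\[
\|\bar\xi(T)\|\leq\|\Pi\Phi_K(T-T_1,T_1)\|\,\|\e^{A_0T_1}\|D+\gamma(K^{-1}D+K^2E).
\]
Lemma \ref{prod} now gives \eqref{k2} for large $K$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
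Between firings, the inputs are determined by past data. So the solution is uniquely defined as long as the firings do not accumulate. Let $Y(t)=3+\sup_{s\leq t}(\|\xi(s)\|+\sum_ic_i(s))$. Counting the active pulses and using \eqref{crude} gives $\|u\|+\|\bar x-x^0\|\leq\gamma\rho(Y)^{20n}Y\leq\gamma Y\ln Y$. Hence
\[
Y(t)\leq Y(0)+\gamma(1+\bar\upsilon)\int_0^tY\ln Y\,ds,\qquad\text{so}\qquad \ln Y(t)\leq\e^{\gamma(1+\bar\upsilon)t}\ln Y(0).
\]
The firing rates are thus bounded on bounded intervals, and the solution is global. Also, $\xi,\bar\xi,u,z,c_i$ are bounded by a constant $M$ on $[0,T_2]$.

By Assumption 1, $\|\omega(t)\|+\|\nu(t)\|\leq\upsilon+\bar\upsilon\e^{\beta(t_0-t)}$. Since $\beta<\beta_0$, the signals $\|x^2(t)\|$ and $\|w(t)\|+\|v(t)\|$ are bounded by a function $\sigma(t)=\gamma_1\upsilon+M_1\e^{-\beta t}$.

For every $\kappa\in(0,1)$ there is $\gamma_\kappa\geq1$ such that
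\begin{equation}\label{small}
D\geq\gamma_\kappa f_{32n}(\sigma)\quad\Longrightarrow\quad\rho(D^{3/2})^{32n}(D^{3/4}+\sigma)\leq\kappa D.
\end{equation}
Indeed, $\rho(D^{3/2})^{32n}D^{3/4}=o(D)$, which settles the case $\sigma\leq D^{3/4}$. If $\sigma>D^{3/4}$, then $\rho(D^{3/2})\leq2\rho(1+\sigma)$ by \eqref{slow}, and the expression to be bounded is at most $2^{32n+1}f_{32n}(\sigma)$.

Choose first a small $\kappa$ and then a large $\gamma_2$, as required below, and put
\[
D(t)=\gamma_2f_{32n}(\upsilon)+M_2\e^{-\beta t},\qquad\Theta(t)=D(t)^{3/2}.
\]
By \eqref{split}, we can choose $M_2$ so that $D(t)\geq\gamma_\kappa f_{32n}(\sigma(t))$ for all $t$, and so that $\|\bar\xi\|\leq D$ and $c_i<\Theta$ on $[0,T_2]$.

Let $t^*>T_2$ be any time such that $c_i\leq\Theta$ on $[0,t^*]$ for all $i$, and let $R=\sup_{t\leq t^*}\|\bar\xi(t)\|/D(t)<\infty$. For $T\in[T_2,t^*]$, put $\hat D=D(T-T_2)\leq\e^{\beta T_2}D(T)$. We apply Lemma \ref{key} with the bounds $\hat D^{3/2}$, $R\hat D$, and $\sigma(T-T_2)$. The number $K=\rho(\hat D^{3/2})$ is large because $\gamma_2$ is large, and $K^2E\leq\kappa\hat D$ by \eqref{small}. For small $\kappa$, \eqref{k2} gives
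\[
\|\bar\xi(T)\|\leq\tfrac12RD(T)+\tfrac12D(T).
\]
Hence $R\leq\max\{1,(R+1)/2\}$, that is, $R\leq1$. For large $\gamma_2$ we also have $\hat D^{3/2}\leq D(T)^2$, so $K\leq2\rho(D(T))$. Then \eqref{k1} gives
\begin{equation}\label{out}
\|\xi^0(T)\|+\|u(T)\|+\|z(T)\|\leq\gamma\rho(D(T))^{10n}D(T),\qquad T_2\leq T\leq t^*,
\end{equation}
with $\gamma$ independent of $\gamma_2$.

The right side of \eqref{out} is $o(D^{3/2})$ as $D\to\infty$, and $\dot\Theta\geq-\frac32\beta\Theta\geq-\frac34\varphi_i\Theta$. For large $\gamma_2$, the rule \eqref{comp} therefore applies on $[T_2,t^*]$ and gives $c_i(t^*)<\Theta(t^*)$. So there is no first time at which some $c_i$ reaches $\Theta$, and \eqref{out} holds for all $T\geq T_2$.

Since $1+f_{32n}(\upsilon)\leq\gamma(1+\upsilon)^2$, we have $f_{10n}(f_{32n}(\upsilon))\leq\gamma f_{42n}(\upsilon)$. By \eqref{split} and \eqref{out}, the signals $\xi^0,u,z$ are bounded by $M\e^{-\beta t}+\gamma f_{42n}(\upsilon)$ for all $t\geq0$. The same bound holds for $x^2$ and $\omega$. Finally, $(\Pi\otimes I)x^1$ and $c_i-1$ obey stable linear equations, with decay rates larger than $\beta$, driven by these signals or their norms. This proves \eqref{bound}.
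\end{IEEEproof}

\begin{remark}
The assumptions on the agent cannot be weakened. A bounded resonant disturbance applied to one agent makes an uncontrollable mode with nonnegative real part unbounded, whatever the inputs. If such a disturbance is applied along an unobservable mode with nonnegative real part, it changes $\xi$ by an unbounded function and changes no measurement.
\end{remark}

\begin{remark}
As in \cite{source}, the residual set does not vanish when $\upsilon=0$. Its radius is then $\gamma\delta$ and can be made arbitrarily small. An accuracy independent of $\upsilon$, obtained in \cite{noj,stoor} under stronger assumptions, is impossible for $\xi$ here. For double integrators, a constant disturbance $\upsilon$ in one agent's position equation forces a mean velocity difference of size $\upsilon$ whenever the position differences stay bounded.
\end{remark}

\begin{remark}
The protocol stores the last time unit of $z_i$ and uses the exact agent model. By \eqref{bound}, the amplitudes and rates of the pulses are bounded. The constants are very large, however, and we have not tried to optimize them or the exponent $42n$.
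\end{remark}

\section{Growth of the Residual Set in the Presence of Large Disturbances}

We now ask whether the factor involving $\rho$ in \eqref{bound} is needed. A \emph{graph-independent protocol} assigns to each agent $i$ a causal map from $z_i(\cdot)$ to $u_i(\cdot)$ that depends neither on $N$ nor on the weights. We require the closed loop to have a unique global solution, depending causally on the disturbances. The maps may be nonlinear or infinite-dimensional, and may use a common clock.

\begin{theorem}\label{lower}
Suppose that $A$ has an eigenvalue with positive real part and none on the imaginary axis. Then no graph-independent protocol has the following property: for every fixed weighted graph $\cG$ with a directed spanning tree there is $\gamma_\cG>0$ such that, for $x(0)=0$ and all disturbances satisfying Assumption 1, $\xi$ is bounded and
\[
\limsup_{t\to\infty}\|u(t)\|\leq\gamma_\cG(1+\upsilon).
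\]
\end{theorem}
\begin{IEEEproof}
Suppose that such a protocol exists. Let $\cG_0$ have two vertices with $a_{12}=a_{21}=1$, and let $\gamma_0$ be its constant. Obtain $\cG_a$ by adding a vertex $3$ and the single weight $a_{13}=a>0$. We run the protocol on $\cG_a$ with $\omega_3$ as the only nonzero disturbance. Since $z_3=0$, the finite number $U_3=\limsup\|u_3\|$ depends neither on $a$ nor on $\omega_3$. The difference $y=x_1-x_3$ satisfies
\[
\dot y=Ay+B(u_1-u_3)-\omega_3.
\]
In this proof, $\gamma$ and $\gamma_3$ depend only on $(A,B,C)$.

Let $\ell^*A=\alpha\ell^*$ with $\ell\neq0$ and $\operatorname{Re}\alpha>0$. Take a real unit vector $q$ with $\ell^*q\neq0$, and put $g=\ell^*q\int_0^1\e^{\alpha s}ds\neq0$. Fix $\upsilon>0$. On $[l,l+1)$, $l=0,1,\dots$, set $\omega_3=\pm\upsilon q$, with the sign that maximizes $|\e^\alpha\ell^*y(l)\mp g\upsilon|$. This is well defined by causality. Then $\theta_l=|\ell^*y(l)|$ satisfies
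\[
\theta_{l+1}\geq\max\{|\e^\alpha|\theta_l,|g|\upsilon\}-\gamma\sup_{[l,l+1]}\|u_1-u_3\|.
\]
By hypothesis, $\theta=\limsup\theta_l$ and $U=\limsup\|u_1-u_3\|$ are finite. Taking upper limits gives $(|\e^\alpha|-1)\theta\leq\gamma U$ and $|g|\upsilon\leq\theta+\gamma U$. Hence
\begin{equation}\label{need}
\upsilon\leq\gamma U.
\end{equation}

Since $y$ is bounded and $A$ has no imaginary-axis eigenvalues, we may integrate the stable part forward and the unstable part backward from infinity. This gives $\limsup\|y\|\leq\gamma(U+\upsilon)$. By \eqref{need}, $\|Cy(t)\|\leq\gamma_3U$ for all large $t$.

The same trajectories of agents $1$ and $2$ solve the closed loop on $\cG_0$ with $\omega=0$, $\nu_2=0$, and the bounded noise $\nu_1=aCy$. Therefore
\[
U\leq U_3+\gamma_0(1+a\gamma_3U).
\]
For $a=1/(2\gamma_0\gamma_3)$, we get $U\leq2(U_3+\gamma_0)$ for every $\upsilon$. This contradicts \eqref{need} when $\upsilon$ is large.
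\end{IEEEproof}

Together, the two theorems give an exact criterion.

\begin{corollary}\label{sharp}
Let $(A,B,C)$ be stabilizable and detectable, with $A$ as in Theorem \ref{lower}. Let $\psi:[0,\infty)\to[1,\infty)$ be nondecreasing. There is a graph-independent protocol that guarantees
\[
\limsup_{t\to\infty}\big(\|\xi(t)\|+\|u(t)\|\big)\leq\gamma_\cG(1+\upsilon)\psi(\upsilon)
\]
under Assumption 1, for all $x(0)$ and every fixed weighted graph with a directed spanning tree, if and only if $\psi$ is unbounded.
\end{corollary}
\begin{IEEEproof}
Necessity follows from Theorem \ref{lower}. If $\psi$ is unbounded, choose $b_1=1$ and $b_{k+1}\geq b_k^2+1$ with $\psi(b_k-1)\geq k^{42n}$ for all $k$. Let $\rho=k$ on $[b_k,b_{k+1})$. Then \eqref{slow} holds and $\rho(1+\upsilon)^{42n}\leq\psi(\upsilon)$. Apply Theorem \ref{main} with $\delta_i=\varphi_i=1$.
\end{IEEEproof}

Theorem \ref{lower} concerns the inputs and relies on measurement noise. With the exact relative states assumed in \cite{source}, the same adaptive law gives a linear bound on the error, and no pulses are needed.

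\begin{theorem}\label{state}
Let $(A,B)$ be stabilizable, $C=I$, $\nu=0$, and let $\omega$ be measurable with $\|\omega(t)\|\leq\upsilon$ for all $t$. Let the graph be fixed and have a directed spanning tree. With $Q$ from \eqref{are} and $c_i$ from \eqref{adapt}, let
\[
u_i=-\bar\rho(c_i)B^\top Qz_i,\qquad\bar\rho(c)=\log_2\log_2(c+3).
\]
If $0<\beta<\frac12\min\{\min_i\varphi_i,1/\lambda_{\max}(Q)\}$, then there is $\gamma$, independent of $\upsilon$ and the initial conditions and depending on the $\delta_i$ only through $\delta_i/\delta$, such that
\[
\|\xi(t)\|+\delta\max_ic_i(t)\leq\gamma\e^{-\beta t}\big(\|\xi(0)\|+\delta\max_ic_i(0)\big)+\gamma(\delta+\upsilon),\qquad t\geq0.
\]
\end{theorem}
\begin{IEEEproof}
Assume $\delta=1$. Here $z=(\cL\otimes I)\xi$, and $\|z\|$ and $\|\xi\|$ bound each other up to constants. For a large $\gamma_4$, put
\[
\Theta(t)=\gamma_4\big[1+\upsilon+(\|z(0)\|+\max_ic_i(0))\e^{-\beta t}\big],\qquad K(t)=\bar\rho(\Theta(t)).
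\]
Consider an interval $[0,t^*]$ on which the solution exists and all $c_i\leq\Theta$. Let $q(t)$ be the sum of $\|z_i(t)\|$ over those $i$ with $c_i(t)<\sqrt{\Theta(t)}$. Since $\bar\rho$ satisfies \eqref{slow}, all other agents have $0\leq K-\bar\rho(c_i)\leq1$.

Let $V=z^\top(H\otimes Q)z$ and $y=(I\otimes B^\top Q)z$. Writing $\bar\rho(c_i)=K-(K-\bar\rho(c_i))$ and using \eqref{contr} and \eqref{are}, we get
\[
\dot V\leq-\|z\|_H^2-(6\lambda K-\gamma)\|y\|_H^2+\gamma\|z\|(Kq+\upsilon).
\]
For large $\gamma_4$, the second term is nonpositive. With $\beta_2=1/(2\lambda_{\max}(Q))>\beta$, it follows that
\[
\|z(t)\|\leq\gamma\e^{-\beta_2t}\|z(0)\|+\gamma\upsilon+\gamma\int_0^t\e^{-\beta_2(t-s)}K(s)q(s)\,ds.
\]
Let $[a,b]\subset[0,t^*]$ have length at most one. For each agent that contributes to $q$ there, apply \eqref{mem} at the supremum of the times in $[a,b]$ with $c_i<\sqrt\Theta$. This gives
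\[
\int_a^bKq\,ds\leq\gamma\bar\rho(\Theta(a))\sqrt{\Theta(a)}\leq\kappa\Theta(a),
\]
where $\kappa\to0$ as $\gamma_4\to\infty$. Summing over such intervals and using $\Theta(a)\leq\e^{\beta(t-a)}\Theta(t)$, we obtain $\|z(t)\|\leq\gamma(\gamma_4^{-1}+\kappa)\Theta(t)$, with $\gamma$ independent of $\gamma_4$. For large $\gamma_4$, the rule \eqref{comp} shows that no $c_i$ reaches $\Theta$. Hence $z$, $c_i$, and $u$ stay bounded, the solution is global, and the estimate follows.
\end{IEEEproof}

\begin{remark}
Theorem \ref{state} covers both graph classes of \cite{source} and drops the matching condition. Its residual radius is linear in $\upsilon$, whereas the radius in Theorem 2 of the preprint \cite{lv2017} is quadratic.
\end{remark}

\section{An Analytical Example}

For $\varepsilon>0$, consider the agents \eqref{plant} with
\[
A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}-1-\varepsilon&1\end{bmatrix}.
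\]
Their transfer function is $G_\varepsilon(s)=(s-1-\varepsilon)/(s^2-1)$. The model is controllable and observable, and $A$ has eigenvalues $\pm1$, so Theorem \ref{main} and Corollary \ref{sharp} apply for every $\varepsilon$. The unstable zero excludes the designs of \cite{stoor}.

Take four agents with $a_{ij}=1$ for $j<i$ and $a_{ij}=0$ otherwise. The Laplacian eigenvalues are $0,1,2,3$. For small $\varepsilon$, no common law $u_i=-F(s)z_i$ with $F$ proper and rational keeps $\xi$ bounded for all initial states, even if $F$ is designed for this graph.

To see this, write $F=p/d$ with $p,d$ coprime. After diagonalizing $\cL$, boundedness requires that $(s^2-1)d+l(s-1-\varepsilon)p$ have no root with $\operatorname{Re}s>0$ for $l=1,2,3$. Then $G_\varepsilon F$ has a pole at $1$ and a zero at $1+\varepsilon$, and it omits the values $-1,-\frac12,-\frac13$ in the right half-plane. By Montel's theorem, the meromorphic functions on a domain that omit three given values are equicontinuous at each point in the spherical metric. So $\varepsilon$ cannot be arbitrarily small. Arguments of this kind are standard in simultaneous stabilization \cite{blondel}.

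\section{Conclusion}

Uniform ultimate boundedness of the consensus error, the inputs, and the adaptive gains has been established for all stabilizable and detectable linear agents, using only noisy relative outputs, over the switching directed graphs of Assumption 2. The residual radius exceeds a linear function of the disturbance by an arbitrarily slowly growing factor. For unstable agents without imaginary-axis eigenvalues, this factor cannot be removed from the input bound on all weighted graphs. We have not settled whether the error alone admits a linear bound under noisy output feedback, or whether the connectivity assumption can be weakened further.

\end{document}
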